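# GAUSS–NEWTON SPLITTING FOR WEAKLY SHARP VARIATIONAL PROBLEMS: THE TRADE-OFF BETWEEN RESOLVENT CALLS AND STEPSIZES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study variational problems that couple $q$ smooth equations with an arbitrary maximal monotone operator, available only through its resolvents. The solution set is assumed weakly sharp, with known constants. This assumption extends the constrained error bound and allows nonisolated solutions. For normalized monotone problems with affine equations and a fixed sharpness constant, we determine the worst-case number of resolvent calls that a deterministic method with $J$ distinct stepsizes needs for accuracy $\varepsilon$. It is of order $q\ln(1/\varepsilon)/J$, for all $J$ up to a small multiple of $\sqrt{\ln(1/\varepsilon)/\ln(2q)}$. With unrestricted stepsizes and fixed $q$, it is of order $\sqrt{\ln(1/\varepsilon)}$. For nonlinear problems with Hölder-continuous first-order data, we obtain a Gauss–Newton method that converges locally R-superlinearly, given a small bound on the initial error. The rate is R-quadratic in the Lipschitzian case, and the method makes $O(\sqrt{\ln(1/\varepsilon)})$ resolvent calls in total.

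**Key words:** Gauss–Newton method; operator splitting; maximal monotone operator; weak sharpness; nonisolated solutions; superlinear convergence; oracle complexity.

**AMS subject classifications.** 65J15, 49M15, 47H05, 90C60.

## 1 Introduction

This paper is concerned with the variational problem

$$G(u)+(\Phi'(u))^\top\lambda+T(u)\ni0,\qquad \Phi(u)=0,\tag{1.1}$$

where $G:\mathbb R^p\to\mathbb R^p$ is continuous, $\Phi:\mathbb R^p\to\mathbb R^q$ is smooth, and $T$ is a maximal monotone operator on $\mathbb R^p$. We call $u$ a solution if (1.1) holds with some $\lambda\in\mathbb R^q$. The operator $T$ is a black box: a *call* returns the value of the resolvent $(I+tT)^{-1}$ at a chosen point, for a chosen *stepsize* $t>0$.

Three instances with $G=0$ are of particular interest.

- If $T$ is the normal cone mapping of a closed convex set $P$, then (1.1) is the constrained equation $\Phi(u)=0$, $u\in P$, and a call is a projection onto $P$.
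- If $T=\partial f$, then (1.1) is the optimality system for minimizing a convex function $f$ subject to $\Phi(u)=0$. With slack variables, this covers convex composite optimization, such as data fitting in any norm with a nonzero residual.
- If $T=T_1\times T_2$ and $\Phi(x_1,x_2)=x_1-x_2$, then (1.1) is the basic problem of operator splitting, $T_1(x)+T_2(x)\ni0$.

Methods that linearize $\Phi$ and keep $T$ in the subproblem converge quadratically under suitable error bound or sharpness assumptions [4, 10, 11]. Their subproblems can be expensive, which is the reason for splitting: one would like to do linear algebra with $\Phi'$ and treat $T$ separately. Izmailov and Solodov [10] showed that for constrained equations, the natural way of doing so loses the fast rate. Under a full rank condition and the constrained error bound, the projected Gauss–Newton method converges linearly, and in general no faster. For the projected Levenberg–Marquardt method, see [1]. This raises the question of how much speed splitting must lose, and what governs the loss.

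The superlinear results known to us for methods built on such black boxes use additional structure. Pang [16] treats convex feasibility under a condition on the normal cones, and Bello-Cruz [2] treats convex sets with $C^2$ boundaries. Themelis and Patrinos [20] need differentiability properties of the fixed-point residual. Charisopoulos and Davis [5] need sharpness, a known optimal value, and semismoothness uniformly along the solution set. Adaptive stepsizes are known to help splitting methods in computations [12], but we know of no result that determines how much they can help in the worst case.

We answer the question when the solution set is *weakly sharp* (Definition 2.1). For constrained equations this follows from the constrained error bound alone. For $T_1(x)+T_2(x)\ni0$ it follows from $0\in\operatorname{int}(T_1(\bar x)+T_2(\bar x))$, which is Rockafellar's condition for finite termination of the unsplit proximal point method [17].

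Consider normalized problems with $G=0$, affine $\Phi$, and sharpness constant $\alpha\le1/2$. Let $N$ be the least number of calls with which a deterministic method using at most $J$ distinct stepsizes can guarantee accuracy $\varepsilon$. The stepsizes may be chosen adaptively. With $L=\ln(1/\varepsilon)$, our main result is

$$\frac{qL}{92J}\le N\le\frac{5qL}{J}+4q\ln\frac1\alpha\qquad\text{whenever}\quad J^2\le\frac{L}{92\ln(200q)}.\tag{1.2}$$

Thus the number of correct digits is proportional to the *product* of the number of calls and the number of stepsizes. With unrestricted stepsizes and fixed $q$ and $\alpha$, the complexity is of order $\sqrt L$. The same dependence on $L$ and $J$ already occurs for minimizing a convex function of two variables over a line.

The upper bound tolerates linearization errors. For (1.1) with Hölder-continuous $G$ and $\Phi'$, this gives a locally superlinear Gauss–Newton method with $O(\sqrt L)$ calls in total. It needs no rank condition on $\Phi'$, no monotonicity of $G$, no semismoothness of $T$, and no optimal value.

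These results have some limitations. Calls are exact, and only calls are counted. Our method also computes centroids in $\mathbb R^q$, and we make no claim of practical efficiency. The method is given the sharpness constants and a bound on the initial error. The lower bounds concern deterministic methods, and do not address normal cone mappings, whose resolvents are independent of $t$. For unrestricted stepsizes, we do not determine the optimal dependence on $q$.

Section 2 discusses weak sharpness. Section 3 gives the method for affine equations, and Section 4 applies it to the nonlinear problem. Section 5 contains the lower bounds.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for the maximum norm, and $B(u,r)$ for a closed Euclidean ball. For a closed set $U$ and $u\in U$, the proximal normal cone $N_U(u)$ consists of the vectors $s(z-u)$, where $s\ge0$ and $u$ is a nearest point of $U$ to $z$.

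## 2 Preliminaries

The following definition adapts to (1.1) the subdifferential characterization of weak sharp minima due to Burke and Ferris [3]; see also [7, 13].

**Definition 2.1** A closed set $U\subset\Phi^{-1}(0)$ is *weakly sharp* near $\bar u\in U$ if there exist $\alpha>0$ and $\kappa>0$ such that

$$N_U(u)\cap B(0,\alpha)\subset G(u)+(\Phi'(u))^\top B(0,\kappa)+T(u)\tag{2.1}$$

for all $u\in U$ close enough to $\bar u$.

Since $0\in N_U(u)$, all such $u$ are solutions. Their multipliers need not be unique, and may vary with $u$.

**Proposition 2.1** *Let $\Phi$ be continuously differentiable, and let $\Phi(\bar u)=0$. The set $U$ is weakly sharp near $\bar u$ in each of the following cases.*

*(a) $G=0$, $T=\partial f$ for a closed proper convex function $f$ finite at $\bar u$, $U=\{u\mid\Phi(u)=0,\ f(u)\le f(\bar u)\}$, and for some $\alpha,\kappa>0$,*

$$f(z)+\kappa\|\Phi(z)\|\ge f(\bar u)+\alpha\operatorname{dist}(z,U)\quad\text{for all } z\text{ near }\bar u.\tag{2.2}$$

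*(b) $U=\{\bar u\}$ and $0\in\operatorname{int}\big(G(\bar u)+\operatorname{im}(\Phi'(\bar u))^\top+T(\bar u)\big)$.*

**Proof.** (a) Let $u\in U$ be near $\bar u$, so that $f(u)=f(\bar u)$ by (2.2). Let $\nu\in N_U(u)\cap B(0,\alpha)$. There is $C>0$ such that $\langle\nu,u'-u\rangle\le C\|u'-u\|^2$ for all $u'\in U$. Taking for $u'$ a nearest point of $U$ to $z$, we get

$$\langle\nu,z-u\rangle\le\alpha\operatorname{dist}(z,U)+4C\|z-u\|^2.$$

Hence, by (2.2),

$$f(z)+\kappa\|\Phi'(u)(z-u)\|-\langle\nu,z-u\rangle\ge f(u)+o(\|z-u\|).$$

The left-hand side is convex in $z$, so it is minimized at $u$. The subdifferential sum rule gives (2.1).

(b) The set in question contains a simplex with $0$ in its interior. Choose a multiplier for each vertex. Since $T(\bar u)$ is convex, convex combinations of these multipliers serve for the whole simplex. ∎

If $f$ is the indicator function of $P$, then (2.2) is the constrained error bound [10, (5.1)]. Next, consider minimizing $f_1(x)+f_2(c(x))$, with $f_1$ closed proper convex, $f_2$ finite convex, and $c$ smooth. Set $f(x,y)=f_1(x)+f_2(y)$ and $\Phi(x,y)=c(x)-y$. As $f_2$ and $c$ are locally Lipschitzian, (2.2) holds whenever the objective grows locally at least linearly with the distance to its set of minimizers. Finally, for $T_1(x)+T_2(x)\ni0$, case (b) reduces to $0\in\operatorname{int}(T_1(\bar x)+T_2(\bar x))$.

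By multiplying $\Phi$ and $(G,T)$ by positive constants, and reducing $\alpha$, we may assume the normalization

$$\|\Phi'(u)\|\le1\ \text{ near }\bar u,\qquad\kappa=1,\qquad\alpha\le1.\tag{2.3}$$

**Definition 2.2** For $\alpha\in(0,1]$, the class $\mathcal C(q,\alpha)$ consists of the problems (1.1), with any $p$, such that $G=0$, $\Phi(u)=Au-b$, $\|A\|\le1$, and there is a closed set $U\subset\Phi^{-1}(0)$ that meets $B(0,1)$ and satisfies (2.1) with $\kappa=1$ at all its points.

In this class, $U$ is the whole solution set. Indeed, suppose that $z\notin U$ is a solution. Let $u$ be a nearest point of $U$ to $z$, and apply (2.1) to $\nu=\alpha(z-u)/\|z-u\|$. Since $A(z-u)=0$, monotonicity gives $\langle\nu,z-u\rangle\le0$, a contradiction.

We shall use Grünbaum's theorem [8]: a closed halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

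**Lemma 2.1** *Let $K\subset\mathbb R^q$ be a convex body with centroid $c$, and let $g$ be an affine function with $g(c)\le1$ and $\max_Kg>8q$. Then $\operatorname{vol}\{\lambda\in K\mid g(\lambda)\ge0\}\le\frac34\operatorname{vol}K$.*

**Proof.** Consider the homothety with ratio $1-1/(8q)$, centered at a maximizer of $g$ on $K$. It maps the set in question into $\{\lambda\in K\mid g(\lambda)\ge g(c)\}$, and multiplies volumes by at least $7/8$. It remains to note that $\frac87(1-1/e)<\frac34$. ∎

## 3 The affine case

In this section $G=0$, and the equation is $F(u)=0$, where $F(u)=Au-b$ and $\|A\|\le1$.

The idea is as follows. Suppose that the current error is $r$ and the stepsize is $r/\eta$. Then locating a multiplier to accuracy about $\eta$ suffices to reduce the error to about $\eta r$. The next stepsize gains the same factor again, while most of the work on the multiplier need not be repeated. The difficulty is that the iterates may drift along the solution set, so that the multiplier being located changes. We bound this drift through a quadratic term in the cuts, and absorb it by relaxing each cut once.

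Several ingredients are known. Cuts generated by resolvents are used in [6, 18], and primal points are recovered from cutting planes in [14]. Oracle answers are reused around a moving center in [9], for a linear minimization oracle and with a linear rate.

**Algorithm 3.1** The input consists of $w^0\in\mathbb R^p$, numbers $r_0>\varepsilon>0$ and $\alpha\in(0,1]$, and an integer $J$ with $1\le J\le\log_2(r_0/\varepsilon)$. Set

$$H=8q,\quad\Gamma=200q,\quad\delta=\Big(\frac{\varepsilon}{r_0}\Big)^{1/J},\quad\eta=\frac{\alpha\delta}{\Gamma^3},\quad r_j=\delta^jr_0,\quad t_j=\frac{r_j}\eta.$$

Calls are numbered consecutively, and $j(i)$ is the stage at which call $i$ is made. Start with $\mathcal I=\emptyset$. For each stage $j=0,\dots,J-1$, do the following.

1. Let $k$ be the number of the next call, and let $\lambda^k$ be the centroid of
$$K=\{\lambda\in B(0,2)\mid g_i(\lambda)\ge0\ \ \forall\,i\in\mathcal I\}.$$
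Compute $z^k=(I+t_jT)^{-1}(w^j-t_jA^\top\lambda^k)$. Set $d_k=\|z^k-w^j\|/r_j$, $\sigma_k=1$, and
$$g_k(\lambda)=\frac{\langle\lambda-\lambda^k,F(z^k)\rangle}{\eta r_j}-\frac{d_k^2}4+\sigma_k.$$

2. If $\max_Kg_k>H$, add $k$ to $\mathcal I$ and return to Step 1.

3. Otherwise, find $\beta_i\ge0$ for $i\in\mathcal I\cup\{k\}$, with $\beta_k=1$, such that
$$\sum_i\beta_ig_i(\lambda)\le H\quad\forall\,\lambda\in B(0,2).\tag{3.1}$$
Let $w^{j+1}$ be the convex combination of the points $z^i$ with weights proportional to $\beta_i/r_{j(i)}$. Reset the constant $\sigma_i$ in $g_i$ to $\Gamma^2$ for all $i\in\mathcal I$, and end the stage.

The output is $w^J$.

With Section 4 in mind, we allow (2.1) to hold with an error.

**Theorem 3.1** *Let $T$ be maximal monotone, let $U$ be a closed set with $\operatorname{dist}(w^0,U)\le r_0$, and set $\chi=\alpha\varepsilon/(16\Gamma^3)$. Assume that for every $u\in U\cap B(w^0,\Gamma r_0)$ and every $\nu\in N_U(u)\cap B(0,\alpha)$, there exist $\lambda$ and $\omega$ such that*

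$$\nu+\omega-A^\top\lambda\in T(u),\qquad\|\lambda\|\le1,\qquad\|\omega\|\le\chi/r_0,\qquad\|F(u)\|\le\chi.\tag{3.2}$$

*Then Algorithm 3.1 is well defined, $\operatorname{dist}(w^J,U)\le\varepsilon$, and $\|w^J-w^0\|\le\Gamma r_0$. The algorithm uses $J$ stepsizes, and the number of calls is at most*

$$4q\Big(\frac1J\ln\frac{r_0}\varepsilon+4J\ln(200q)+\ln\frac1\alpha\Big).\tag{3.3}$$

**Proof.** Note that $\delta\le1/2$, $\Gamma=25H$, and $\chi\le\eta r_j/16$ for all $j<J$.

*The basic inequality.* Let $u,\nu,\lambda,\omega$ satisfy (3.2). Fix a call $i$, and write $w$, $r$, $t$ for the center, radius and stepsize of its stage. Since $(w-z^i)/t-A^\top\lambda^i\in T(z^i)$, monotonicity gives

$$\langle\nu,z^i-u\rangle\le\frac1t\langle w-z^i,z^i-u\rangle+\langle\lambda-\lambda^i,F(z^i)-F(u)\rangle-\langle\omega,z^i-u\rangle.$$

With $m=\|z^i-u\|/r$, we have $2\langle w-z^i,z^i-u\rangle=\|w-u\|^2-r^2d_i^2-r^2m^2$. Divide the inequality by $\eta r$. As $\|\lambda-\lambda^i\|\le3$, the terms involving $F(u)$, $\omega$ and $m$ contribute at most $3/16+m/16-m^2/2\le1/4$. Therefore,

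$$\frac{\langle\nu,z^i-u\rangle}{\eta r_{j(i)}}\le g_i(\lambda)-\sigma_i-\frac{d_i^2}4+\frac{\|w^{j(i)}-u\|^2}{2r_{j(i)}^2}+\frac14.\tag{3.4}$$

We prove by induction that stage $j$ is reached, with

$$\operatorname{dist}(w^j,U)\le r_j,\qquad\|w^{l+1}-w^l\|\le8Hr_l\quad\forall\,l<j.\tag{3.5}$$

This is true for $j=0$. Assume it for some $j<J$. Then $\|w^j-w^l\|\le16Hr_l$ for all $l\le j$.

*The set $K$ contains a ball.* Let $u^*$ be a nearest point of $U$ to $w^j$. Then $\|u^*-w^l\|\le17Hr_l\le\Gamma r_l$ for $l\le j$. In particular, (3.2) holds for $u=u^*$ and $\nu=0$, with some multiplier $\lambda^*$.

Throughout stage $j$, let $i$ be an element of $\mathcal I$ or the current call. Both $u^*$ and $w^j$ lie within $\sqrt{\sigma_i}\,r_{j(i)}$ of $w^{j(i)}$, because $\sigma_i=1$ if $j(i)=j$, and $\sigma_i=\Gamma^2$ otherwise. Thus (3.4) yields

$$g_i(\lambda^*)\ge(d_i^2+\sigma_i)/4\ge1/4.\tag{3.6}$$

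We also have $\|F(z^i)\|\le\|z^i-u^*\|+\chi$, and hence

$$\frac{\max\{\|F(z^i)\|,\|z^i-w^j\|\}}{r_{j(i)}}\le d_i+\sqrt{\sigma_i}+\frac1{16}\le2(d_i^2+\sigma_i)\le8g_i(\lambda^*).\tag{3.7}$$

So the gradient of $g_i$ has norm at most $8g_i(\lambda^*)/\eta$. Consequently,

$$B(\lambda^*,\eta/8)\subset K\quad\text{throughout stage } j.\tag{3.8}$$

Since $g_k(\lambda^k)\le1$, Lemma 2.1 shows that each addition to $\mathcal I$ multiplies $\operatorname{vol}K$ by at most $3/4$. By (3.8), Step 3 is reached. There, $\lambda^*$ is a Slater point for the problem of maximizing $g_k$ over $K$, so Lagrange duality provides the numbers $\beta_i$ in (3.1).

*The drift.* Use (3.1) at $\lambda^*$, together with (3.6), (3.7), and the inequality $\sum_i\beta_i/r_{j(i)}\ge1/r_j$. This gives

$$\sum_i\beta_i\le4H,\qquad\|w^{j+1}-w^j\|\le r_j\sum_i\beta_i\frac{\|z^i-w^j\|}{r_{j(i)}}\le8Hr_j.\tag{3.9}$$

*The new error.* Let $\hat u$ be a nearest point of $U$ to $w^{j+1}$. We may assume that $\hat u\ne w^{j+1}$. By (3.9), $\|\hat u-w^{j+1}\|\le9Hr_j$, and so $\|\hat u-w^l\|\le25Hr_l=\Gamma r_l$ for all $l\le j$.

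Apply (3.2) to $u=\hat u$ and $\nu=\alpha(w^{j+1}-\hat u)/\|w^{j+1}-\hat u\|$. Multiply (3.4) by $\beta_i$ and sum, keeping the values of $\sigma_i$ from before the reset. By (3.1) and (3.9),

$$\frac{\alpha\operatorname{dist}(w^{j+1},U)}{\eta r_j}\le\sum_i\beta_i\frac{\langle\nu,z^i-\hat u\rangle}{\eta r_{j(i)}}\le H+2H\Gamma^2\le\Gamma^3.$$

Hence $\operatorname{dist}(w^{j+1},U)\le\delta r_j=r_{j+1}$. This completes the induction and proves the assertions about $w^J$.

*The number of calls.* The reset at the end of stage $j$ raises the cuts of that stage by $\Gamma^2-1$, and leaves the others unchanged. Let $\vartheta=1/(4\Gamma^2)$. The homothety with center $\lambda^*$ and ratio $\vartheta$ maps the new set $K$ into the old one. This follows from (3.6), since

$$(1-\vartheta)/4-\vartheta(\Gamma^2-1)\ge0.$$

So a reset multiplies $\operatorname{vol}K$ by at most $(4\Gamma^2)^q$. Just before the last reset, (3.8) gives

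$$(\eta/16)^q\le(3/4)^{|\mathcal I|}(4\Gamma^2)^{q(J-1)}.$$

Therefore $|\mathcal I|\le4q\big(\ln(16/\eta)+(J-1)\ln(4\Gamma^2)\big)$. The number of calls is $|\mathcal I|+J$, and (3.3) follows because $\ln(16\Gamma^3)+1/4\le4\ln\Gamma$. ∎

Every problem in $\mathcal C(q,\alpha)$ satisfies the assumptions of Theorem 3.1 with $w^0=0$ and $r_0=1$.

## 4 Gauss–Newton splitting method

We return to (1.1), under the normalization (2.3). Let $\tau\in(0,1]$. Given an iterate $u^j$ and an error bound $\rho_j$, set

$$L_j=\ln(1/\rho_j),\qquad\rho_{j+1}=L_j\rho_j^{1+\tau}.$$

Define $u^{j+1}$ as the output of Algorithm 3.1 for the operator $G(u^j)+T(\cdot)$ and the data

$$F(u)=\Phi(u^j)+\Phi'(u^j)(u-u^j),\quad w^0=u^j,\quad r_0=\rho_j,\quad\varepsilon=\rho_{j+1},\quad J=\lceil\sqrt{L_j}\,\rceil.$$

A resolvent of the shifted operator costs one call. An iteration evaluates $G$, $\Phi$ and $\Phi'$ once, and uses no other derivatives.

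**Theorem 4.1** *Let $T$ be maximal monotone, let $U$ be weakly sharp near $\bar u$, and let (2.3) hold. Assume that $G$ and $\Phi'$ are Hölder-continuous near $\bar u$ with exponent $\tau\in(0,1]$.*

*Then, for every $\rho_0>0$ small enough and every $u^0\in B(\bar u,\rho_0)$, the method is well defined, and $\{u^j\}$ converges to a solution $u^*\in U$, with*

$$\|u^j-u^*\|\le2\Gamma\rho_j\le2\Gamma\rho_0^{(1+\tau)^j/2}\quad\forall\,j.\tag{4.1}$$

*In particular, the rate is R-quadratic if $\tau=1$. For every $\varepsilon\in(0,1)$, the number of calls made until $\rho_j\le\varepsilon$ is at most*

$$\frac{160}\tau\,q\ln(200q)\sqrt{\ln(1/\varepsilon)}.\tag{4.2}$$

**Proof.** Fix a ball around $\bar u$ on which (2.1) and (2.3) hold, and on which $G$ and $\Phi'$ have a Hölder constant $M$. We have $L_{j+1}=(1+\tau)L_j-\ln L_j$. If $\rho_0$ is small enough, the fixed ball contains $B(\bar u,4\Gamma\rho_0)$, and for all $j$,

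$$L_{j+1}\ge(1+\tau/3)^2L_j,\qquad\lceil\sqrt{L_j}\,\rceil\le\log_2\frac{\rho_j}{\rho_{j+1}},\qquad L_j\ge\max\Big\{1,\ \frac{32M\Gamma^5}\alpha,\ \ln^2\frac1\alpha\Big\}.\tag{4.3}$$

In particular, $\rho_{j+1}\le\rho_j/2$.

Suppose that $\operatorname{dist}(u^j,U)\le\rho_j$, and that $\|u^{l+1}-u^l\|\le\Gamma\rho_l$ for all $l<j$. Then $B(u^j,\Gamma\rho_j)$ lies in the fixed ball. Take $u\in U\cap B(u^j,\Gamma\rho_j)$ and $\nu\in N_U(u)\cap B(0,\alpha)$, and let $\lambda\in B(0,1)$ be given by (2.1). Set

$$\omega=G(u^j)-G(u)+(\Phi'(u^j)-\Phi'(u))^\top\lambda.$$

Then $\nu+\omega-(\Phi'(u^j))^\top\lambda\in G(u^j)+T(u)$. Moreover, since $\Phi(u)=0$,

$$\|\omega\|\le2M(\Gamma\rho_j)^\tau,\qquad\|F(u)\|\le M(\Gamma\rho_j)^{1+\tau}.$$

By (4.3), $2M\Gamma^2\rho_j^{1+\tau}\le\alpha\rho_{j+1}/(16\Gamma^3)$, so (3.2) holds. Theorem 3.1 gives $\operatorname{dist}(u^{j+1},U)\le\rho_{j+1}$ and $\|u^{j+1}-u^j\|\le\Gamma\rho_j$.

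By induction, these estimates hold for all $j$. Thus $\{u^j\}$ converges to a point $u^*\in U$ in the fixed ball, and the first inequality in (4.1) holds. For the second, note that $L_l\le2^lL_0$. Hence, for large $L_0$,

$$\frac{L_j}{(1+\tau)^j}\ge L_0-\sum_{l=0}^\infty\frac{\ln L_0+l\ln2}{(1+\tau)^{l+1}}\ge\frac{L_0}2.$$

By (3.3) and (4.3), iteration $j$ makes at most $40q\sqrt{L_j}\ln\Gamma$ calls. By the first inequality in (4.3), the sum of $\sqrt{L_j}$ over all $j$ with $\rho_j>\varepsilon$ is at most $(1+3/\tau)\sqrt{\ln(1/\varepsilon)}$. This gives (4.2). ∎

**Remark 4.1** By (4.1) and (4.2), the error after $N$ calls is $O(\exp(-cN^2))$, where $c>0$ depends only on $q$ and $\tau$. Convergence is therefore superlinear even when all inner calls are counted. By Proposition 2.1, this applies to constrained equations under the constrained error bound, to convex composite problems with weak sharp minima, and to sums of two maximal monotone operators under Rockafellar's condition.

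## 5 Lower bounds

In this section a *method* is any deterministic rule that chooses its points, its stepsizes and its output from the answers to earlier calls. It knows all the data except $T$, and its memory and computations are unrestricted.

All our examples have $u=(x,y)\in\mathbb R^q\times\mathbb R^q$, $G=0$, $\Phi(u)=y$, and

$$B(0,1)\times\{s^*\}\subset T(x^*,0)\quad\text{for some }x^*,s^*\text{ with }\|x^*\|\le1,\ \|s^*\|\le1/2.\tag{5.1}$$

Such a problem belongs to $\mathcal C(q,1/2)$, and its only solution is $u^*=(x^*,0)$.

We use resisting oracles in the sense of Nemirovski and Yudin [15]. Each answer will be determined by the minimizer $\pi$ of a convex function $f$ plus a strongly convex quadratic. We call $\pi$ the *answer point*. If $f$ is later increased without changing $f(\pi)$, that answer remains correct.

We first show that superlinear convergence requires stepsizes that are not bounded away from zero.

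**Proposition 5.1** *Let $q=1$. Consider a method whose stepsizes are at least $\bar t>0$, and which outputs a point $u^k$ after $k$ calls, for each $k\ge0$. There exist $c>0$ and a Lipschitzian convex function $f$ on $\mathbb R^2$ such that $T=\partial f$ satisfies (5.1), and $\|u^k-u^*\|\ge c\,100^{-k}$ for all $k$.*

**Proof.** Let $\Delta_k=4^{-k}/2$, $v_k=100^{-k}\min\{1,\bar t/32\}$, and

$$f_k(x,y)=|x-c_k|-v_k+s_ky+\Delta_k|y|,$$

where $c_0=s_0=0$. Suppose that call $k\ge1$ is made at $(\hat x,\hat y)$ with stepsize $t$. Choose $s_k=s_{k-1}\pm2\Delta_k$ so that $|\hat y/t-s_k|\ge2\Delta_k$. Choose $c_k=c_{k-1}\pm v_{k-1}/2$ at distance at least $v_{k-1}/2$ from the first component of $u^{k-1}$. Answer according to the function $\max\{f_0,\dots,f_k\}$.

The strips $S_k=\{(x,y)\mid|y|<8v_k/\Delta_k\}$ are nested. On $S_k$ we have

$$f_k-f_{k-1}\ge v_{k-1}/2-v_k-5\Delta_k|y|>0,$$

so the maximum equals $f_k$ there. If the answer point $(x,y)$ were in $S_k$, we would get $|\hat y/t-s_k|\le\Delta_k+|y|/t<2\Delta_k$. Hence it lies outside $S_k$. Outside $S_k$, for all $l>k$,

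$$f_l-f_k\le2v_k-\Delta_k|y|/4\le0.$$

Thus all answers are correct for $f=\sup_kf_k$, which is Lipschitzian.

Let $x^*=\lim c_k$ and $s^*=\lim s_k$. Then $|x^*-c_k|\le v_k$, $|s^*|\le1/2$, $f(x^*,0)=0$, and $f(x,y)\ge|x-x^*|+s^*y$. This gives (5.1). Finally, $\|u^{k-1}-u^*\|\ge v_{k-1}/2-v_k\ge v_{k-1}/3$. ∎

We now allow arbitrary stepsizes, but limit their number. An *$(N,J)$-method* makes at most $N\ge1$ calls, with at most $J\ge1$ distinct stepsizes in any run. The examples below depend on $N$ and $J$, and their slopes are not uniformly bounded. The class $\mathcal C(q,\alpha)$ imposes no such bound, and Theorem 3.1 needs none.

Both constructions maintain a finite convex function $f$ on $\mathbb R^{2q}$ and a *frame*. A frame consists of an affine function $\ell$, a number $v>0$, and an affine coordinate system $\zeta:\mathbb R^{2q}\to\mathbb R^{2q}$, such that

$$f<\ell-4v\quad\text{on the window }\{\|\zeta\|_\infty\le4\},\tag{5.2}$$

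$$f\ge\ell+2v\|\zeta\|_\infty\quad\text{at all answer points so far.}\tag{5.3}$$

Initially, $\ell=0$ and $f\equiv-5v$. To *add a piece* $\psi$ means to replace $f$ by $\max\{f,\ell+v\psi(\zeta)\}$. By (5.3), pieces with $\psi(\zeta)\le2\|\zeta\|_\infty$ preserve the answers given before the frame was set up.

The first $q$ coordinates of $\zeta$ will be $X=(x-\bar x)/r$, for some center $\bar x$ and radius $r$. Once the method has produced its output, we add the *final piece* $\|\zeta-\zeta^*\|_\infty-1$, where $\zeta^*=(\pm1,0,\dots,0)$. Let $\pi^*$ be the point with coordinates $\zeta^*$, and let $x^*$ be its first block. By (5.2), the final function satisfies

$$f-\ell\ge(f-\ell)(\pi^*)+(v/r)\|x-x^*\|_\infty\quad\text{everywhere.}\tag{5.4}$$

The two choices of $x^*$ are $2r$ apart, and both are consistent with all answers. So for one of them, the error of the method is at least the final value of $r$.

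**Theorem 5.1** *Let $q=1$. For every $(N,J)$-method there is a finite convex function $f$ on $\mathbb R^2$ such that $T=\partial f$ satisfies (5.1), and the error of the method is at least $2^{-27NJ}$.*

**Proof.** We use frames of the form

$$\zeta=(X,Y)=\Big(\frac{x-\bar x}r,\ \frac{\Delta y}v\Big),\qquad\ell=h+\bar sy,$$

where $\Delta>0$ is a parameter. Start with $\bar x=\bar s=h=0$, $r=\Delta=1/4$, and $v=8^Nr$. Let $\Omega=2^{10N}$. After $k$ answers we shall have $v/r=8^{N-k}$ and $\Delta=8^{-k}/4$, so that always

$$1\le v/r\le v/(r\Delta^2)\le\Omega.\tag{5.5}$$

Suppose that a call is made at $(\hat x,\hat y)$ with stepsize $t$. If $t\in(r/\Omega,\Omega r)$, we first make a *jump*: we divide $r$ and $v$ by $\Omega^2$. This preserves (5.2), (5.3) and (5.5). Afterwards $t>\Omega r$. Since $r$ never increases, this stepsize causes no further jump. So there are at most $J$ jumps, and by (5.5), at the time of answering,

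$$t\le r^2/v\quad\text{or}\quad t\ge v/\Delta^2.\tag{5.6}$$

Set $\hat X=(\hat x-\bar x)/r$ and $\hat S=(\hat y/t-\bar s)/\Delta$. Choose $a,b\in\{-1,1\}$ with $a\hat X\le0$ and $b\hat S\le0$, and write $m=\|\zeta-(a,0)\|_\infty$. Add the pieces

$$2\|\zeta\|_\infty-4\qquad\text{and}\qquad\psi=bY+(m-1)/2,$$

both of which are at most $2\|\zeta\|_\infty$. Answer according to the resulting function.

On the open set $\{m<1/2\}$ we have $\psi>-3/4$, while the other piece is below $-1$. By (5.2), $f=\ell+v\psi$ there. Suppose that the answer point lies in this set. Then $\psi$ has a subgradient $(\gamma_1,\gamma_2)$ at it, with $|\gamma_1|\le1/2$ and $|\gamma_2-b|\le1/2$, such that

$$\hat X-X=tv\gamma_1/r^2,\qquad\hat S-\gamma_2=vY/(t\Delta^2).$$

But $|\hat X-X|>1/2$, $|\hat S-\gamma_2|\ge1/2$ and $|Y|<1/2$. These relations give $r^2/v<t<v/\Delta^2$, contrary to (5.6). Hence $m\ge1/2$ at the answer point.

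Define the next frame by

$$\ell'=\ell+v(bY-3/8),\qquad\zeta'=32(\zeta-(a,0)),\qquad v'=v/256.$$

It has the required form, with $\bar x'=\bar x+ar$, $\bar s'=\bar s+b\Delta$, $r'=r/32$ and $\Delta'=\Delta/8$. On the new window $m\le1/8$, so $f\le\ell'-v/16<\ell'-4v'$, which is (5.2). Furthermore,

$$\ell'+2v'\|\zeta'\|_\infty=\ell+v(bY-3/8+m/4).$$

This is at most $\ell+2v\|\zeta\|_\infty$ everywhere, and at most $\ell+v\psi$ where $m\ge1/2$. Thus (5.3) holds at the old answer points and at the new one.

At the end, $|\bar x|+r\le1$ and $|\bar s|\le1/2$. By (5.4) and (5.5), condition (5.1) holds with $s^*=\bar s$. The final radius is at least $\frac14\,32^{-N}\Omega^{-2J}\ge2^{-27NJ}$. ∎

To gain the factor $q$, we answer $q$ calls within one frame. The window is made thin along a diagonal that ties the primal variable to the multiplier. A small stepsize then nearly fixes the former, and a large stepsize nearly fixes the latter. In either case the call gives only local information.

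**Theorem 5.2** *Let $q\ge1$. If an $(N,J)$-method has error at most $\varepsilon$ on every problem of the form described in (5.1), then*

$$N\ge q\Big(\frac{\ln(1/\varepsilon)}{46J}-J\ln(200q)\Big).$$

**Proof.** For a finite convex function $f(x,s)$ on $\mathbb R^q\times\mathbb R^q$, define $T$ by

$$(\xi,s)\in T(x,y)\iff(\xi,y)\in\partial f(x,s).$$

This is a partial inverse of $\partial f$ in the sense of Spingarn [19]. It is maximal monotone, because exchanging $s$ and $y$ preserves the monotonicity inequality. A call at $(\hat x,\hat y)$ with stepsize $t$ returns $(x,\hat y-ts)$, where the answer point $(x,s)$ minimizes

$$f(x,s)+\frac1{2t}\|x-\hat x\|^2+\frac t2\|s-\hat y/t\|^2.\tag{5.7}$$

Set

$$\Lambda=128q,\qquad M=\lfloor N/q\rfloor+J+1,\qquad D=64^M(3\Lambda)^J\Lambda,\qquad\Omega=D^5.$$

We use frames with constant $\ell$ and

$$X=\frac{x-\bar x}r,\qquad S=\frac{s-\bar s}\Delta,\qquad\zeta=(X,\ \Lambda(S-X)).$$

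Start with $\bar x=\bar s=0$, $r=\Delta=1/\Lambda$, and $v=Dr$. The frame will be changed by at most $M$ *closings*, each dividing $v/r$ by $64$ and $\Delta$ by $16$. It will also be changed by at most $J$ *jumps*, each dividing $v/r$ and $\Delta$ by $3\Lambda$. Hence always

$$\Lambda\le v/r\le D,\qquad1/D\le\Delta\le1,\qquad\Lambda^2v/(r\Delta^2)\le\Omega.\tag{5.8}$$

Calls are grouped into phases, during which the frame is fixed. A phase is closed after $q$ calls, or when the method stops. If a call arrives with $t\in(r/\Omega,\Omega r)$, we first close the current phase, if there is one, and make a jump. We then answer the call in a new phase.

*A phase.* We open a phase by adding the piece $2\|\zeta\|_\infty-4$. Consider its $k$-th call. Its stepsize satisfies $t\le r/\Omega$ or $t\ge\Omega r$. Set $\hat X=(\hat x-\bar x)/r$ in the first case, and $\hat X=(\hat y/t-\bar s)/\Delta$ in the second. Among the indices not yet used in this phase, choose $i_k$ maximizing $|\hat X_i|$. Choose $a_k\in\{-1,1\}$ with $a_k\hat X_{i_k}\ge0$, add the piece

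$$\psi_k=a_kX_{i_k}-k/(8q),$$

and answer. We claim that at the answer point, one of the following holds:

(i) $(f-\ell)/v\ge\|\zeta\|_\infty$;

(ii) $\|\zeta\|_\infty<4$ and $\|X-\hat X\|_\infty\le1/(16q)$.

If $\|\zeta\|_\infty\ge4$, the opening piece gives (i). Otherwise, by (5.2), near the answer point $(f-\ell)/v$ is the maximum of the pieces of this phase. These are $2$-Lipschitzian in $\zeta$ for the maximum norm. So every subgradient $(\xi,y)$ of $f$ there satisfies

$$\|\xi\|_\infty\le2\Lambda v/r,\qquad\|y\|_\infty\le2\Lambda v/\Delta.$$

By the optimality conditions for (5.7), $\hat x-x=t\xi$ and $\hat y/t-s=y/t$ for one such subgradient. By (5.8), we get $\|X-\hat X\|_\infty\le2/\Lambda$ if $t\le r/\Omega$, and $\|S-\hat X\|_\infty\le2/\Lambda$ if $t\ge\Omega r$. Since $\|S-X\|_\infty<4/\Lambda$, (ii) follows in both cases.

In case (ii), for every later piece $\psi_l$ of this phase, at the answer point we have

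$$\psi_l\le|\hat X_{i_k}|+\frac1{16q}-\frac{k+1}{8q}\le\psi_k,\qquad\psi_k\ge-\frac14.\tag{5.9}$$

In case (i), $\psi_l\le\|\zeta\|_\infty\le(f-\ell)/v$ there. Thus the later pieces of the phase preserve this answer.

*A closing.* Let $X^c$ have the components $-a_k$ at the used indices $i_k$, and zeros elsewhere. Set

$$\ell'=\ell-v/2,\qquad\zeta'=16(\zeta-(X^c,0)),\qquad v'=v/1024.$$

This corresponds to $\bar x'=\bar x+rX^c$, $\bar s'=\bar s+\Delta X^c$, $r'=r/16$ and $\Delta'=\Delta/16$. The new window lies in the old one, and all pieces of the phase are at most $-3/4$ on it. This gives (5.2). Next,

$$\frac{\ell'+2v'\|\zeta'\|_\infty-\ell}v\le-\frac12+\frac{\|\zeta\|_\infty+1}{32}.$$

The right-hand side is at most $\|\zeta\|_\infty$ everywhere, and is less than $-1/4$ when $\|\zeta\|_\infty<4$. So (5.3) persists at the older answer points. It holds at those of this phase by (i), (ii) and (5.9).

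*A jump.* Keep $\ell$, $\bar x$ and $\bar s$, and set

$$r'=r/\Omega^2,\qquad\Delta'=\Delta/(3\Lambda),\qquad v'=v/(3\Lambda\Omega^2).$$

Then $X'=\Omega^2X$ and $S'=3\Lambda S$, where $\Omega^2\ge3\Lambda$. On the new window, $\|X'\|_\infty\le4$ and $\|S'\|_\infty\le5$, whence $\|\zeta\|_\infty\le4$. This gives (5.2). Since $\|S\|_\infty\le2\|\zeta\|_\infty$, we also have $\|\zeta'\|_\infty\le3\Lambda\Omega^2\|\zeta\|_\infty$ everywhere. This gives (5.3).

After the jump, the stepsize that caused it exceeds $\Omega r$ for the rest of the run. So there are at most $J$ jumps and at most $M$ closings, as required for (5.8).

*Conclusion.* Add the final piece, and write $\pi^*=(x^*,s^*)$. The windows are nested, so $\|x^*\|$ and $\|s^*\|$ are at most $5\sqrt q/\Lambda<1/2$. Since $v/r\ge\sqrt q$, (5.4) shows that $B(0,1)\times\{0\}\subset\partial f(x^*,s^*)$. This is (5.1).

The final radius is at least $\Lambda^{-1}16^{-M}\Omega^{-2J}\ge D^{-11J}$. Therefore,

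$$\ln\frac1\varepsilon\le11J\ln D\le11J\Big(\frac Nq\ln64+2J\ln(192\Lambda)\Big)\le46J\Big(\frac Nq+J\ln(200q)\Big),$$

which is the assertion. ∎

It remains to combine the upper and lower bounds.

**Corollary 5.1** *Let $\alpha,\varepsilon\in(0,1/2]$ and $L=\ln(1/\varepsilon)$. Let $N(J)$ be the least $N$ for which some $(N,J)$-method returns a point within $\varepsilon$ of the solution set for every problem in $\mathcal C(q,\alpha)$. If $J^2\le L/(92\ln(200q))$, then*

$$\frac{qL}{92J}\le N(J)\le\frac{5qL}J+4q\ln\frac1\alpha.$$

*Moreover, for fixed $q$ and $\alpha$, $\min_JN(J)=\Theta(\sqrt L)$ as $\varepsilon\to0$.*

**Proof.** The class $\mathcal C(q,\alpha)$ contains $\mathcal C(q,1/2)$. The condition on $J$ means that $J\ln(200q)\le L/(92J)$, and it implies $J\le\log_2(1/\varepsilon)$. So the two inequalities follow from Theorems 5.2 and 3.1.

Taking $J=\lceil\sqrt L\,\rceil$ in Theorem 3.1 gives $\min_JN(J)=O(\sqrt L)$. Conversely, every method with $N$ calls is an $(N,N)$-method. Theorem 5.2 then gives $L\le46N^2(1+\ln(200q))$. ∎
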